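\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\y}{\mathbf y}
\newcommand{\Y}{\mathbf Y}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\ave}{ave}
\newtheoremstyle{note}{8pt}{8pt}{}{}{\bfseries}{:}{.5em}{}
\theoremstyle{note}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Efficient Inference Beyond Domain Separability\\
\Large The exact worth of inner and outer conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{A general efficiency bound under conditional independence}

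Zhang and Wang (2020), discussing Engelke and Hitz (2020), gave two meanings to conditional independence for a random vector confined to a set $\Omega$ that is not a Cartesian product. The inner notion asks for conditional independence on each product subset of $\Omega$. The outer notion asks that the vector be a truncated copy of a conditionally independent one. Neither involves a density. Here we determine, also without densities, what each assumption is worth for inference. We find the exact local minimax risk for estimating a mean under each, and an estimator that attains it. The estimator reshuffles the coordinates of $n$ observations inside $\Omega$. It needs only slightly more than $n$ steps, whether or not the shuffle has mixed. For the outer notion, the result extends to every undirected graph and every Borel set $\Omega$.

We write $Qh=\int h\,dQ$, and $Q^k$ for the $k$-fold product of $Q$. All sets and functions are Borel.

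\begin{definition}\label{def:models}
Write points of $\mathbb R^d$ as $\y=(\y_A,\y_B,\y_C)$, and let $\Omega\subset\mathbb R^d$ be known. If $B=\emptyset$, regard $\y_B$ as a constant.
\begin{itemize}
\item[(a)] The \emph{outer model} $\M_o$ consists of the laws $\Lambda(\cdot\cap\Omega)/\Lambda(\Omega)$, where $0<\Lambda(\Omega)<\infty$ and
$\Lambda(d\y)=\psi_1(\y_A,\y_B)\psi_2(\y_B,\y_C)\nu(d\y)$.
Here $0\le\psi_1,\psi_2<\infty$, and $\nu$ is the law of any $\mathbf W$ with $\mathbf W_A\ind\mathbf W_C\mid\mathbf W_B$.
\item[(b)] The \emph{inner model} $\M_i$ consists of the laws on $\Omega$ under which $\Y_A\ind\Y_C\mid(\Y_B,\Y\in S)$ for every $S=S_A\times S_B\times S_C\subset\Omega$ of positive probability. Whenever this model is used, we assume that $\Omega$ is relatively open in some $L_A\times L_B\times L_C$.
\end{itemize}
\end{definition}

Clearly $\M_o\subset\M_i$. The openness condition holds for the domain $[0,\infty)^d\setminus[0,1]^d$ of Engelke and Hitz, for double truncation $\{l<x<r\}$, and for finite tables with structural zeros. Unlike Zhang and Wang, we do not require full support, and we do not condition on null sets. We allow $\Lambda$ to be infinite so as to include exponent measures. The results also hold if $\Lambda$ must be a probability, since the lower bounds only multiply $\Lambda$ by bounded functions.

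\begin{definition}\label{def:shuffle}
Let $\Y^1,\ldots,\Y^n$ be an independent sample from $P\in\M_\star$, where $\star\in\{i,o\}$.
\begin{itemize}
\item[(a)] A \emph{rearrangement} of a tuple in $\Omega^k$ is a tuple in $\Omega^k$ with the same $(A,B)$-values up to order and the same $(B,C)$-values up to order. Fix a distribution $p_k>0$, $k\ge2$, with finite mean $\bar k$. A step of the \emph{outer shuffle} draws $k$, picks $k$ observations at random, and replaces them by a uniformly chosen rearrangement. It does nothing if $k>n$.
\item[(b)] A \emph{switch} exchanges the $C$-values of two points if their $B$-values agree and both new points lie in $\Omega$. Otherwise it does nothing. A step of the \emph{inner shuffle} picks two observations at random and switches them with probability $1/2$. Here we put $p_2=1$ and $\bar k=2$.
\item[(c)] Let $\Y^1(t),\ldots,\Y^n(t)$ be the sample after $t$ steps. The \emph{shuffle estimator} of $Ph$ is
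\[
\hat\theta_\star=\frac1{mn}\sum_{t=0}^{m-1}\sum_{j=1}^n h(\Y^j(t)).
\]
We allow $m=\infty$, meaning the limit along this finite Markov chain.
\item[(d)] Let $\HH_\star$ be the space of $u\in L^2(P)$ for which $\sum_j u(\Y^j)$ is almost surely unchanged by a step, for every $n$. Let $\Pi_\star$ be the orthogonal projection onto $\HH_\star$.
\end{itemize}
\end{definition}

If $p_k$ decreases fast enough, a step has bounded expected cost. For an estimator $T_n$ and a set of laws $\U$, put
\[
R_\star(T_n,\U)=\sup_{Q\in\M_\star\cap\,\U}n\,\E_Q(T_n-Qh)^2 .
\]

\begin{prop}\label{prop:main}
Suppose that $\star\in\{i,o\}$, $P\in\M_\star$ and $h$ is bounded. Let $\sigma_\star^2=\Var_P(\Pi_\star h)$.
\begin{itemize}
\item[(a)] For every total variation ball $\U$ around $P$ and all estimators $T_n$,
\[
\liminf_{n\to\infty}R_\star(T_n,\U)\ge\sigma_\star^2 .
\]
\item[(b)] The estimator $\hat\theta_\star$ is unbiased on $\M_\star$. If $m/n\to\infty$, then for every $\varepsilon>0$ there is such a ball $\U$ with
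\[
\limsup_{n\to\infty}R_\star(\hat\theta_\star,\U)\le\sigma_\star^2+\varepsilon .
\]
Moreover, for every $h\in L^2(P)$,
\begin{equation}\label{eq:linear}
\sqrt n(\hat\theta_\star-Ph)=\frac1{\sqrt n}\sum_{j=1}^n\{\Pi_\star h(\Y^j)-Ph\}+o_{L^2}(1).
\end{equation}
\item[(c)] For $P\in\M_o$, the space $\HH_o$ consists of the $u\in L^2(P)$ that have the form $a(\y_A,\y_B)+c(\y_B,\y_C)$ on the event that $\y_B$ is an atom of $\Y_B$. They are unrestricted off this event. If $\Omega$ is as in Definition \ref{def:models}(b), and no section $\{(\y_A,\y_C):\y\in\Omega\}$, viewed as a bipartite graph, has a chordless cycle of length six or more, then $\HH_i=\HH_o$.
\end{itemize}
\end{prop}

\begin{remark}
The last condition in (c) holds for the domain of Engelke and Hitz and for double truncation. There the two notions have the same worth, and switches alone are efficient. In general the two bounds differ. Let $P$ be uniform on a $3\times3$ table without its diagonal, and let $h=\pm1$ according as $y_C-y_A\equiv\pm1\pmod3$. Then $\sigma_i^2=1$ and $\sigma_o^2=0$.
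\end{remark}

\begin{remark}
Suppose $\Y_B$ is discrete or absent. Clipping $a$ and $c$ to a common interval $[-L,L]$ does not increase $|a+c|$. So sums of bounded terms are dense in $\HH_o$, and $\sigma_o^2$ is the usual semiparametric information bound. Thus \eqref{eq:linear} shows that this bound is attained on every domain and at every law.
\end{remark}

For $B=\emptyset$, outer independence is the quasi-independence of Goodman (1968) and Tsai (1990). Its maximum likelihood theory has been developed in special cases under regularity conditions (Woodroofe, 1985; Bickel and Ritov, 1991; de U\~na-\'Alvarez and Van Keilegom, 2021). Tenzer et al.\ (2022) use averages over admissible permutations as expected counts in a test. The closest result to \eqref{eq:linear} is that of Harchaoui et al.\ (2024). They expand a weighted average over all pairings of two samples, assuming a positive square-integrable density and a spectral gap. Portnoy (1977) proved the efficiency of Rao--Blackwellization in finite-dimensional exponential families.

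If $\Y_B$ has no atoms, Proposition \ref{prop:main} says that the sample mean is locally minimax, although tangent space calculations (see Phung and Shpitser, 2026) generally give a smaller bound. The reason is that $\U$ does not shrink with $n$. Robins and Ritov (1997) showed that information bounds can be unattainable without smoothness, and Shah and Peters (2020) proved a related impossibility for testing. Proposition \ref{prop:main} gives the constant that is attainable.

The inner shuffle is a lazy version of the switch chain, used to test quasi-independence of doubly truncated data (Efron and Petrosian, 1999; Diaconis et al., 2001). Its worst-case mixing time for such data is exponential; see Dyer et al.\ (2017, \S2.3). The next result shows that first-order inference does not require mixing, and that the condition $m/n\to\infty$ is sharp.

\begin{prop}\label{prop:steps}
Suppose that $P\in\M_\star$ and $h\in L^2(P)$, and let $\rho^2=P(h-\Pi_\star h)^2$.
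\begin{itemize}
\item[(a)] For $n>\bar k$ and every $m$, we have $n\Var_P(\hat\theta_\star)\ge\sigma_\star^2+(1-\bar k/n)^m\rho^2$.
\item[(b)] If $m/n\to\infty$, then the conditional law, given the data, of
\[
\frac1{\sqrt n}\sum_{j=1}^n\{h(\Y^j(m))-\Pi_\star h(\Y^j)\}
\]
converges weakly to $N(0,\rho^2)$ in probability.
\end{itemize}
\end{prop}

\begin{remark}
Part (b) includes $m=\infty$, which is exact sampling from the reachable tuples. Hence, if $\rho>0$, the $m$-step $p$-value of $\sum_jh(\Y^j)$ differs from the exact conditional $p$-value by $o_P(1)$, under $P$ and under all contiguous alternatives. This concerns samples from a fixed law. It is not a bound on the mixing time.
\end{remark}

We now pass to graphs. A clique is any nonempty complete set of vertices, and $\partial K$ is the set of outside neighbours of $K$.

\begin{definition}\label{def:graph}
Let $\y=(\y_v)_{v\in V}$ be indexed by the vertices of a finite undirected graph. Let $0\le w<\infty$ be a known selection weight, and put $\Omega=\{w>0\}$.
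\begin{itemize}
\item[(a)] The model $\M_o$ consists of the laws proportional to $w\Lambda$, where
\begin{equation}\label{eq:factor}
\Lambda(d\y)=\prod_{\text{cliques }J}\psi_J(\y_J)\prod_{v\in V}\nu_v(d\y_v\mid\y_{\mathrm{pa}(v)}).
\end{equation}
Here $0\le\psi_J<\infty$, the $\nu_v$ are probability kernels, $\mathrm{pa}(v)$ precedes $v$ in some ordering of $V$, and $\{v\}\cup\mathrm{pa}(v)$ is a clique.
\item[(b)] A rearrangement now preserves the $J$-values up to order, for every clique $J$. The outer shuffle chooses a rearrangement $(\y^1,\ldots,\y^k)$ with probability proportional to $\prod_jw(\y^j)$.
\item[(c)] Let $N_v$ be the set of atoms of $\Y_v$ under $P$, and let $D(\y)=\{v:\y_v\notin N_v\}$. The \emph{pieces} of $\y$ are the pairs $(K,\y_{K\cup\partial K})$, for the connected components $K$ of $D(\y)$, and the \emph{atomic} pairs $(J,\y_J)$, for the cliques $J$ disjoint from $D(\y)$.
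\item[(d)] The \emph{sampling topology} is the weakest topology on laws that makes $Q\mapsto Q^kg$ continuous for all $k$ and all bounded $g$.
\end{itemize}
\end{definition}

Formula \eqref{eq:factor} covers all densities that factorize over cliques, and all Markov laws on decomposable graphs. The path $A-B-C$ with $w=1_\Omega$ gives Definition \ref{def:models}(a).

\begin{prop}\label{prop:graph}
For every graph, every $w$ and every $P\in\M_o$,
\begin{equation}\label{eq:pieces}
\HH_o=\Big\{u\in L^2(P):\ u(\y)=\sum_{\text{pieces $e$ of }\y}a(e)\ \text{ a.s., for some real function }a\Big\}.
\end{equation}
With $\star=o$, Proposition \ref{prop:main}(b) and Proposition \ref{prop:steps} remain true. Both Proposition \ref{prop:main}(a) and (b) hold with sampling neighbourhoods of $P$ in place of total variation balls.
\end{prop}

For example, on the four-cycle with $Y_1,Y_3$ discrete and $Y_2,Y_4$ continuous, $\HH_o$ consists of the sums $a(y_1,y_2,y_3)+c(y_1,y_3,y_4)$. The missing edge $24$ reduces the risk, and the missing edge $13$ adds nothing further. For general graphs we do not know whether total variation balls always give the same lower bound.

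\begin{remark}
Consider an extremal tree model with positive coordinates. Given that a root $Y_1$ exceeds one, the ratios $\mathbf Z$ along the edges are independent (Engelke and Hitz, 2020; Segers, 2020). By homogeneity, $\max_vY_v$ is standard Pareto and independent of $\mathbf Z$, and the law of $\mathbf Z$ is a product measure weighted by $w=\max_vy_v/y_1$. If the marginal scales are left free, this is Definition \ref{def:graph} for a graph without edges. So Proposition \ref{prop:graph} gives efficient nonparametric estimators of tail probabilities in these models.
\end{remark}

\section{Proofs of propositions}

Outer statements are proved in the setting of Definition \ref{def:graph}, except for Proposition \ref{prop:main}(a) and (c). Let $\Gamma_k$ be the operator that averages a function on $\Omega^k$ over one move of the $k$ points. In the inner case only $k=2$ occurs. The operator $\Gamma_k$ is idempotent, preserves symmetry, and does not depend on the law.

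\subsection{Proof of Proposition \ref{prop:main}(c) and of \eqref{eq:pieces}}

The \emph{type} of a piece $(K,\y_{K\cup\partial K})$ is $(K,\y_{\partial K})$. An atomic piece is its own type. There are countably many types. Let $X_\tau$ be the set of pieces of type $\tau$. A \emph{stratum} is obtained by fixing $D(\y)$ and the values outside it. We identify a stratum $s$ both with its set of types and with $\prod_{\tau\in s}X_\tau$.

On a stratum, the kernel of each $v\notin D(\y)$ in \eqref{eq:factor} becomes the function $\nu_v(\{\y_v\}\mid\y_{\mathrm{pa}(v)})$. Every factor belongs to a clique. That clique either avoids $D(\y)$, or meets exactly one component $K$ and lies in $K\cup\partial K$. Grouping the factors accordingly gives
\begin{equation}\label{eq:product}
\Lambda|_s=\bigotimes_{\tau\in s}\lambda_\tau ,
\end{equation}
where the $\sigma$-finite measure $\lambda_\tau$ on $X_\tau$ does not depend on $s$.

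The same dichotomy shows that two tuples with the same multiset of pieces have the same clique values up to order. The converse holds if no value outside $N_v$ is repeated in any coordinate $v$, which is the case $P^k$-almost surely. Indeed, such a value must keep the values at all neighbours of $v$. By connectedness, each piece $(K,\y_{K\cup\partial K})$ then stays intact.

\begin{lemma}\label{lem:proj}
For $P\in\M_\star$, each $\Gamma_k$ is an orthogonal projection of $L^2(P^k)$. Hence the shuffle is stationary and reversible, $\hat\theta_\star$ is unbiased, and $\HH_\star$ is a closed subspace containing the constants.
\end{lemma}

\begin{proof}
It suffices to show that one move is reversible under $P^k$.

In the outer case, discard the tuples with repetitions as above. They form a null set that is closed under rearrangement. Every rearrangement is now produced by one of countably many bijections between products of strata, each of which only permutes factors of equal type. These maps preserve $\Lambda^k$ by \eqref{eq:product}. Split the relation ``$x'$ is a rearrangement of $x$'' into disjoint parts of their graphs. It follows that $\Lambda^k(dx)\sum_{x'}\delta_{x'}$ is a symmetric measure on this relation. Up to a constant, the joint law of a tuple and its successor has density $w^{\otimes k}(x)w^{\otimes k}(x')/\sum_{x''}w^{\otimes k}(x'')$ with respect to that measure. This density is symmetric.

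In the inner case, two independent points almost surely share a $B$-value only at an atom $b$. By openness, the switchable pairs at $b$ are covered by countably many sets $S^2$ with $S=S_A\times\{b\}\times S_C\subset\Omega$: take for $S_A$ and $S_C$ unions of two rational balls, intersected with $L_A$ and $L_C$. On each $S$ the law is a multiple of a product. So the switch maps $S^2$ to itself and preserves $P^2$ there. It is therefore a measure-preserving involution.
\end{proof}

\begin{proof}[Proof of \eqref{eq:pieces}]
A sum over pieces is conserved, by the preceding discussion. Conversely, fix a finite version of $u\in\HH_o$. We solve for $a$ on a countable random grid and then extend the solution. For two variables, measurable decompositions of this kind go back to Borwein and Lewis (1992).

Consider only strata with $P(s)>0$. For their types, choose probabilities $\mu_\tau$ equivalent to $\lambda_\tau$. Then $P|_s$ is equivalent to the restriction of $\bigotimes_{\tau\in s}\mu_\tau$ to $\Omega$. Draw independent pieces $e_\tau^j\sim\mu_\tau$, $j\ge0$, and call $(\tau,j)$ their \emph{labels}. A \emph{grid point} is a stratum together with one label for each of its types. It defines a point of that stratum.

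We first show that the following holds almost surely.
\begin{itemize}
\item[$(*)$] If two finite lists of grid points lie in $\Omega$ and use each label equally often, then their sums of $u$ agree.
\end{itemize}
There are countably many pairs of lists, so fix one. Match the occurrences of each label in the first list with those in the second. If no label is repeated within a list, the points of the first list are independent and the second list is a rearrangement of it. The claim then follows from $u\in\HH_o$.

In general, replace each matched pair of occurrences of $e^j_\tau$ by a fresh draw from $\mu_\tau$, conditioned on the dyadic cell of side $2^{-r}$ that contains $e_\tau^j$. The joint law of these draws is absolutely continuous with respect to that of independent draws. So the claim holds for the perturbed lists. A single grid point and its perturbation are conditionally independent and identically distributed given their cell. By martingale convergence, their values of $1_\Omega$ and of $u1_\Omega$ differ by $o(1)$ in probability as $r\to\infty$. This proves $(*)$.

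A \emph{completion} of $\tau$ is a stratum containing $\tau$, together with labels with $j\ge1$ for its other types. Enumerate the completions. For $e\in X_\tau$, let $c(e)$ be the first one for which the point $(e,c(e))$ lies in $\Omega$, if there is one.

Fix $s$ and put $\y^j=(e^j_\tau)_{\tau\in s}$. Almost surely on the event $\y^0\in\Omega$, each $c_\tau=c(e^0_\tau)$ exists, because the section of $\Omega\cap s$ at $e_\tau^0$ has positive measure. Also, for some $j\ge1$, the point $\y^j$ and all the points $(e_\tau^j,c_\tau)$ lie in $\Omega$. Indeed, for each of the countably many possible choices of $(c_\tau)$, the points $\y^0$ and $\y^j$ with $j$ large are independent and identically distributed given those completions. If $\y^0$ satisfies the conditions, then almost surely so does some $\y^j$. By $(*)$,
\begin{equation}\label{eq:exchange}
u(\y^0)+\sum_{\tau\in s}u(e_\tau^j,c_\tau)=u(\y^j)+\sum_{\tau\in s}u(e_\tau^0,c_\tau).
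\end{equation}

By Fubini's theorem, fix the pieces with $j\ge1$ so that all these statements hold for almost every $(e^0_\tau)$. Send the indicator vector of the labels of each grid point in $\Omega$, with all $j\ge1$, to its value of $u$. By $(*)$, this defines a $\mathbb Q$-linear map on the span of these vectors. Extend it linearly. We obtain real numbers $\alpha(\tau,j)$ whose sum over the labels of any such grid point is $u$. Let $\alpha(c)$ denote their sum over a completion $c$, and put
\[
a(e)=u(e,c(e))-\alpha(c(e)),
\]
with $a(e)=0$ if $c(e)$ does not exist. This function is Borel. Substitute $u(\y^j)=\sum_\tau\alpha(\tau,j)$ and $u(e_\tau^j,c_\tau)=\alpha(\tau,j)+\alpha(c_\tau)$ in \eqref{eq:exchange}. The result is $u(\y^0)=\sum_\tau a(e_\tau^0)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(c)]
When $\y_B\in N_B$, each piece depends only on $(\y_A,\y_B)$ or only on $(\y_B,\y_C)$. So \eqref{eq:pieces} gives the stated form. Conversely, every function of this form is conserved, since an observation with an unrepeated $B$-value reappears in every rearrangement.

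A switch is a rearrangement, so $\HH_o\subset\HH_i$. Up to order, a rearrangement is a new perfect matching of the $A$-values with the $C$-values within each $B$-value. In a bipartite graph with no chordless cycle of length six or more, any two perfect matchings are joined by switches (Dyer et al., 2017, Lemma 2). Repeating a vertex creates no such cycle. Since switches preserve $P^n$, this gives $\HH_i\subset\HH_o$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}(b), also for a general graph}

\begin{proof}
We drop $\star$ and work in $L^2(Q^n)$ for $Q\in\M$. Put $\G u=n^{-1/2}\sum_j\{u(\Y^j)-Qu\}$. Let $\Gamma_I$ be $\Gamma_{|I|}$ acting on the observations indexed by $I$. By Lemma \ref{lem:proj}, the one-step operator $M$ is an average of orthogonal projections, so $0\le M\le1$. Its Dirichlet form is
\[
\mathcal E(f)=\langle f,(1-M)f\rangle=\sum_{k\le n}p_k\ave_{|I|=k}\|f-\Gamma_If\|^2 .
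\]

Call a bounded symmetric $\xi$ on $\Omega^k$ a \emph{null kernel} if $p_k>0$ and $\Gamma_k\xi=0$. Then $Q^k\xi=0$ throughout $\M$. Write $\xi_I$ for $\xi$ evaluated at the observations in $I$, and put
\[
U_\xi=\sqrt n\ave_{|I|=k}\xi_I,\qquad g_\xi^Q(\y)=k\int\xi(\y,\cdot)\,dQ^{k-1}.
\]
Hoeffding's variance formula (van der Vaart, 1998, \S12.1) gives
\begin{equation}\label{eq:hoeffding}
\|U_\xi-\G g_\xi^Q\|=O(n^{-1/2})\quad\text{uniformly in }Q\in\M.
\end{equation}

We first show that the $g_\xi^P$ span a dense subspace of $\HH^\perp$. For $u\in L^2(P)$, let $u^\oplus=\sum_{j\le k}u(\y^j)$. The null kernels are the functions $\xi=\phi-\Gamma_k\phi$ with $\phi$ bounded and symmetric, and
\[
P(g_\xi^Pu)=P^k(\xi u^\oplus)=P^k\{\phi\,(u^\oplus-\Gamma_ku^\oplus)\}.
\]
This vanishes for all $\phi$ and $k$ exactly when $u\in\HH$, as required.

We then show that shuffling removes each $U_\xi$, by an $H^{-1}$ estimate in the manner of Kipnis and Varadhan (1986). By the Cauchy--Schwarz inequality, any functions $\zeta_I$ satisfy
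\begin{equation}\label{eq:cs}
\Big|\sqrt n\ave_{|I|=k}\langle\zeta_I,f-\Gamma_If\rangle\Big|\le\max_I\|\zeta_I\|\,\{n\mathcal E(f)/p_k\}^{1/2}.
\end{equation}
Let $\|f\|_m$ be the $L^2$ norm of the average of $f$ over times $0,\ldots,m-1$. By reversibility,
\[
\|f\|_m^2=\langle f,\kappa(M)f\rangle,\qquad\kappa(z)=m^{-2}\sum_{t,t'<m}z^{|t-t'|},
\]
with $\kappa=1_{\{1\}}$ if $m=\infty$. On $[0,1]$ we have $0\le\kappa\le1$ and $(1-z)\kappa(z)\le2/m$. Apply \eqref{eq:cs} with $\zeta_I=\xi_I$ and $f=\kappa(M)U_\xi$. Since $\Gamma_I\xi_I=0$,
\begin{equation}\label{eq:kill}
\|U_\xi\|_m^2\le\|\xi\|_\infty\|U_\xi\|\{2n/(mp_k)\}^{1/2}\to0\quad\text{uniformly in }Q\in\M.
\end{equation}

Given $\eta>0$, choose finitely many null kernels $\xi_l$ such that $g^Q=\sum_lg^Q_{\xi_l}$ satisfies $\|h-\Pi h-g^P\|_{L^2(P)}<\eta$. By \eqref{eq:hoeffding} and \eqref{eq:kill}, $\|\G g^Q\|_m\to0$ uniformly in $Q$. At $Q=P$ this gives $\limsup\|\G(h-\Pi h)\|_m\le\eta$. Since $\G\Pi h$ is conserved and $\eta$ is arbitrary, \eqref{eq:linear} follows. Also, uniformly in $Q\in\M$,
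\[
\{n\E_Q(\hat\theta-Qh)^2\}^{1/2}=\|\G h\|_m\le\{\Var_Q(h-g^Q)\}^{1/2}+o(1).
\]
For bounded $h$, the variance on the right is a finite sum of terms $Q^kg$ with $g$ bounded. It is therefore continuous in the sampling topology, and at $P$ it is at most $(\sigma+\eta)^2$. This proves the upper bound on a sampling neighbourhood of $P$. Every such neighbourhood contains a total variation ball.
\end{proof}

\subsection{Proof of Proposition \ref{prop:steps}, also for a general graph}

\begin{proof}
Take $Q=P$ and $g=h-\Pi h$. For (a), note that $\|\G g-\Gamma_I\G g\|^2\le|I|\rho^2/n$. Hence $\mathcal E(\G g)\le\bar k\rho^2/n$. Jensen's inequality for the spectral measure of $\G g$ gives $\langle\G g,M^t\G g\rangle\ge(1-\bar k/n)^t\rho^2$. Since $\G\Pi h$ is fixed by $M$ and orthogonal to $\G g$, we have $\|\G h\|_m^2=\sigma^2+\|\G g\|_m^2$. This proves (a).

The variable in (b) is $\G g$ evaluated at time $m$. So we need to show, for every $g\in\HH^\perp$, that
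\begin{equation}\label{eq:cf}
\|M^mF\|\to0,\qquad\text{where }F=e^{\mathrm i\G g}-e^{-Pg^2/2}.
\end{equation}
Since $\|e^{\mathrm i\G g}-e^{\mathrm i\G g'}\|\le\|g-g'\|_{L^2(P)}$, we may assume that $g=\sum_lg^P_{\xi_l}$, which is bounded. We use Stein's differential equation for the characteristic function. Let $f$ be the complex conjugate of $M^{2m}F$. Then $\|f\|\le2$ and $n\mathcal E(f)\le n/m\to0$. Put $\varphi(t)=\E(e^{\mathrm it\G g}f)$. By \eqref{eq:hoeffding}, \eqref{eq:cs} and the self-adjointness of $\Gamma_I$, uniformly in $t\in[0,1]$,
\[
\varphi'(t)=\mathrm i\sum_l\ave_I\E\big\{\sqrt n\,\Gamma_I(\xi_{l,I}\,e^{\mathrm it\G g})\,f\big\}+o(1).
\]
Let $S_I=\sum_{j\in I}g(\Y^j)$. The operator $\Gamma_I$ affects only the part $S_I/\sqrt n$ of $\G g$. Since $\Gamma_I\xi_{l,I}=0$, a Taylor expansion gives
\[
\sqrt n\,\Gamma_I(\xi_{l,I}\,e^{\mathrm it\G g})=\mathrm it\,e^{\mathrm it\G g}\,\Gamma_I(\xi_{l,I}S_I)+O(n^{-1/2}).
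\]
The average of $\Gamma_I(\xi_{l,I}S_I)$ over $I$ is a bounded U-statistic. It converges in $L^2$ to its mean $P(g^P_{\xi_l}g)$. Thus $\varphi'(t)=-t(Pg^2)\varphi(t)+o(1)$, and
\[
\|M^mF\|^2=\varphi(1)-e^{-Pg^2/2}\varphi(0)\to0 .
\]
This is \eqref{eq:cf}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}(a)}

Closures are taken in the sampling topology.

\begin{lemma}\label{lem:vt}
Let $u'$ be bounded, with $\Var_{P'}u'>0$. Suppose the law $P_t\propto e^{tu'}P'$ lies in the closure of $\M_\star\cap\U$ for all small $|t|$. Then all estimators satisfy
\[
\liminf_nR_\star(T_n,\U)\ge\Cov_{P'}(h,u')^2/\Var_{P'}(u').
\]
\end{lemma}

\begin{proof}
By clipping and Jensen's inequality, we may take $T_n$ bounded and nonrandomized. Its risk is then continuous in the law, so the supremum extends to the $P_t$. Let $q$ be a smooth prior density, supported near zero, with finite Fisher information $I(q)$. The van Trees inequality (Gill and Levit, 1995) gives
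\[
\sup_t\E_{P_t}(T_n-P_th)^2\ge\frac{\{\int\Cov_{P_t}(h,u')q(t)\,dt\}^2}{n\int\Var_{P_t}(u')q(t)\,dt+I(q)} .
\]
Multiply by $n$, let $n\to\infty$, and then shrink the support of $q$.
\end{proof}

The next lemma imitates interactions that the graph forbids. On a path of three vertices, this random-sign device is known from testing (Neykov et al., 2021; see also Sutherland, 2026). A \emph{tree box} for a law $P$ is a set $\{\y:\y_v\in S_v\text{ for }v\in T\}$, where $T$ is a subtree of the graph with at least one edge, and $S_v$ contains no atom of $\Y_v$ unless $v$ is a leaf of $T$.

\begin{lemma}\label{lem:signs}
Let $P$ be any law. Let $\beta$ be a finite linear combination of indicators of tree boxes and of sets depending on one clique. Then the law proportional to $e^{t\beta}P$ lies in the closure of the laws proportional to $\Psi P$, where $\Psi$ is a product of bounded positive clique functions. One may require $\|\Psi-1\|_\infty\le\delta(t)$, where $\delta$ depends only on $\beta$ and $\delta(t)\to0$ as $t\to0$.
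\end{lemma}

\begin{proof}
Write $e^{t\beta}$ as a finite product of factors $1+\gamma1_S$ with $|\gamma|<1$. For small $t$, one factor for each indicator suffices. Keep the clique factors. For a tree box $S$, choose numbers $\epsilon_f$ of equal modulus, indexed by the edges of $T$, with product $\gamma$. For each $v\in T$ and each dyadic cell of side $2^{-r}$, draw signs $(\eta_{v,f})_{f\ni v}$ uniformly subject to having product $1$. Make all these draws independently, also across factors. Replace $1+\gamma1_S$ by
\[
\prod_{f=vv'\in T}\big\{1+\epsilon_f\,\eta_{v,f}(\y_v)\,\eta_{v',f}(\y_{v'})\,1_{S_v}(\y_v)1_{S_{v'}}(\y_{v'})\big\}.
\]
Expand this product. A set of edges contributes to the mean only if it contains all or none of the edges at each vertex. It is then empty or the whole tree, so the mean is $1+\gamma1_S$.

Let $\Psi_r$ be the product of all the factors. It has mean $e^{t\beta}$ and satisfies the required bound, uniformly in $r$. Signs at leaves equal $1$, and signs at any other $v$ matter only if $\y_v\in S_v$. Hence, for $P^k$-almost every tuple, the variables $\Psi_r(\y^1),\ldots,\Psi_r(\y^k)$ are independent once $r$ is large. Apply this to $k$ and $2k$, with dominated convergence. For each bounded $g$, we get $P^k(g\Psi_r^{\otimes k})\to P^k\{g(e^{t\beta})^{\otimes k}\}$ in mean square. So the normalized law $\Psi_rP/P\Psi_r$ lies in any given neighbourhood of the target with probability tending to one.
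\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(a)]
Let $u=\Pi_\star h$ and $u_0=u\,1(\y_B\in N_B)$. We may assume $\Var_Pu>0$. We first show that $u_0$ is essentially bounded on sets of the form
\begin{equation}\label{eq:trim}
S=\{\y:(\y_A,\y_B)\in S',\ (\y_B,\y_C)\in S''\}
\end{equation}
with $P(S)$ arbitrarily close to one. In the outer case, use part (c) and restrict to $|a|,|c|\le L$.

In the inner case, we may discard all but finitely many atoms, so it suffices to treat one atom $b$. Condition on $\Y_B=b$ and write $(x,z)=(\y_A,\y_C)$. The section of $\Omega$ is a countable union of rectangles, on each of which the law is a multiple of a product. So the law has a density with respect to the product of its marginals. Up to null sets, the set $H$ where this density is positive is a countable union of rectangles $S_l\times S_l'$ of positive measure. Since $u\in\HH_i$,
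\[
u(x,z)-u(x,z')=u(x',z)-u(x',z')
\]
for almost every quadruple whose four corners lie in $H$. By Fubini's theorem, fix a typical $z'\in S_l'$ and put $a_l(x)=u(x,z')$. The identity shows that $u(x,z)=a_l(x)+c_l(z)$, for some function $c_l$, almost everywhere on $H\cap\{x\in S_l\}$. The $S_l$ cover almost every $x$. Restrict $x$ to the union of finitely many of them, and then restrict the corresponding $|a_l|$ and $|c_l|$ to be at most $L$. This gives \eqref{eq:trim}.

Put $P'=P(\cdot\mid S)$. We then show that the law $P'_t\propto e^{tu_0}P'$ belongs to $\M_\star$. Both models are closed under multiplication by bounded nonnegative functions of $(\y_A,\y_B)$ or of $(\y_B,\y_C)$. This settles the outer case and gives $P'\in\M_\star$. In the inner case, every pair in a rectangle $S_A\times\{b\}\times S_C\subset\Omega$ is switchable. So $u$ is almost surely additive there, and tilting preserves the product form at each atom $b$. At other values of $\y_B$ the tilt is constant.

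Next approximate $u-u_0$ in $L^2(P)$ by a finite combination $\beta$ of indicators of boxes $S_A\times S_B\times S_C$ with $S_B\cap N_B=\emptyset$. These are tree boxes for $P'_t$. Put $u'=u_01_S+\beta$, and take $P(S)$ so close to one that $P'$ is interior to $\U$. Apply Lemma \ref{lem:signs} to $P_t'$. For small $|t|$, all the approximating laws lie in $\M_\star\cap\U$. Hence Lemma \ref{lem:vt} applies. As $P(S)\to1$ and $\beta\to u-u_0$, its bound tends to
\[
\Cov_P(h,u)^2/\Var_P(u)=\Var_P(u)=\sigma^2_\star .\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound for a general graph}

\begin{proof}
Let $\U$ be an open sampling neighbourhood of $P$, and assume $\sigma_o^2>0$. For a function $b$ of pieces, let $\bar b(\y)$ be its sum over the pieces of $\y$. The number of pieces of a point is bounded. By \eqref{eq:pieces}, $u=\Pi_oh$ equals $\bar a$ for some $a$. Let $S$ be the set of points all of whose pieces have $|a|\le L$. Then $u$ is bounded on $S$, and $P(S)\to1$ as $L\to\infty$.

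The law $P_t\propto1_Se^{tu}P$ is proportional to $e^{\bar b}P$, where $b=ta$ on $\{|a|\le L\}$ and $b=-\infty$ elsewhere. Choose finite combinations $b_r$ of indicators of coordinate boxes in the spaces $X_\tau$, uniformly bounded above, with $b_r\to b$ almost everywhere for each $\mu_\tau$. By dominated convergence, the laws proportional to $e^{\bar b_r}P$ converge to $P_t$ in total variation.

The event that $\y$ has a given atomic piece depends on one clique. The event that it has a piece of type $(K,\y_{\partial K})$ in a given box depends on one vertex if $|K\cup\partial K|=1$. Otherwise it is a tree box: take a spanning tree of $K$ and attach each vertex of $\partial K$ as a leaf. By Lemma \ref{lem:signs}, $P_t$ therefore lies in the closure of $\M_o$.

For large $L$ and small $|t|$, the law $P_t$ also lies in the open set $\U$, and hence in the closure of $\M_o\cap\U$. Apply Lemma \ref{lem:vt} with $P'=P(\cdot\mid S)$ and $u'=u1_S$, and let $L\to\infty$. This gives $\liminf_nR_o(T_n,\U)\ge\sigma_o^2$ and finishes the proof of Proposition \ref{prop:graph}.
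\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Bickel, P. J. and Ritov, Y. (1991). Large sample theory of estimation in biased sampling regression models. I. \emph{Ann. Statist.}, 19.
\item Borwein, J. M. and Lewis, A. S. (1992). Decomposition of multivariate functions. \emph{Canad. J. Math.}, 44.
\item de U\~na-\'Alvarez, J. and Van Keilegom, I. (2021). Efron--Petrosian integrals for doubly truncated data with covariates: an asymptotic analysis. \emph{Bernoulli}, 27.
\item Diaconis, P., Graham, R. and Holmes, S. P. (2001). Statistical problems involving permutations with restricted positions. \emph{IMS Lecture Notes Monogr. Ser.}, 36.
\item Dyer, M., Jerrum, M. and M\"uller, H. (2017). On the switch Markov chain for perfect matchings. \emph{J. ACM}, 64. Numbering as in arXiv:1501.07725.
\item Efron, B. and Petrosian, V. (1999). Nonparametric methods for doubly truncated data. \emph{J. Amer. Statist. Assoc.}, 94.
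\item Engelke, S. and Hitz, A. S. (2020). Graphical models for extremes (with discussion). \emph{J. R. Stat. Soc. B}, 82.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1.
\item Goodman, L. A. (1968). The analysis of cross-classified data: independence, quasi-independence, and interactions in contingency tables with or without missing entries. \emph{J. Amer. Statist. Assoc.}, 63.
\item Harchaoui, Z., Liu, L. and Pal, S. (2024). Asymptotics of discrete Schr\"odinger bridges via chaos decomposition. \emph{Bernoulli}, 30. arXiv:2011.08963.
\item Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.}, 104.
\item Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. \emph{Ann. Statist.}, 49.
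\item Phung, T. and Shpitser, I. (2026). A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439.
\item Portnoy, S. (1977). Asymptotic efficiency of minimum variance unbiased estimators. \emph{Ann. Statist.}, 5.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 16.
\item Segers, J. (2020). One- versus multi-component regular variation and extremes of Markov trees. \emph{Adv. Appl. Probab.}, 52.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48.
\item Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
\item Tenzer, Y., Mandel, M. and Zuk, O. (2022). Testing independence under biased sampling. \emph{J. Amer. Statist. Assoc.}, 117.
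\item Tsai, W.-Y. (1990). Testing the assumption of independence of truncation time and failure time. \emph{Biometrika}, 77.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Woodroofe, M. (1985). Estimating a distribution function with truncated data. \emph{Ann. Statist.}, 13.
\item Zhang, Y. and Wang, L. (2020). Conditional independence beyond domain separability. Discussion of Engelke and Hitz (2020).
\end{list}

\end{document}
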